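\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{fact}{Fact}

\newcommand{\agents}{\mathcal{N}}
\newcommand{\goods}{\mathcal{G}}
\newcommand{\allocation}{\mathcal{A}}
\newcommand{\SW}{\mathsf{SW}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\EF}{\mathsf{EF}}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\maxUt}{\textsc{maxUt}}

\title{A Short Proof of the Quadratic Bound for\\ Fair Division with Social Impact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that indivisible goods are divided among $n$ agents, each of whom has a non-negative additive valuation and a non-negative additive social impact function. Flammini, Greco, and Varricchio proved that one can compute, in polynomial time, an allocation that is envy-free up to one good and whose total social impact is within a factor $O(n^2)$ of the unconstrained optimum. We give a short, self-contained proof of this theorem, with factor $4n^2$. Unless a single good already has enough impact, we place the goods on a line and run the classical envy-cycle elimination algorithm, always taking a good from one of the two ends. Fairness then needs no new argument, and the approximation follows by adding up the impact of the bundles.
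\end{abstract}

\section{Introduction}
An allocation of resources may matter to people other than its recipients. In the model of Flammini, Greco, and Varricchio~\cite{FGV}, each agent has a valuation, by which she judges fairness, and a \emph{social impact} function, which measures what society gains from her bundle. Both are non-negative and additive, and they need not be related. The question is how much social impact must be given up to obtain an allocation that is \emph{envy-free up to one good} ($\EF1$)~\cite{Lipton,Budish}.

The main result of~\cite{FGV}, Theorem~4 in the arXiv version, is that an $\EF1$ allocation losing only a factor $O(n^2)$ can be computed in polynomial time, where $n$ is the number of agents. Most of its proof is devoted to a three-phase algorithm. The bundles of an optimal allocation are sorted and cut into blocks of $n$ goods. Each block is distributed by a picking round that follows a topological order of the envy-graph, which has to be made acyclic again after every round. The leftover goods are allocated separately. Since $\EF1$ can fail in the middle of a round, fairness requires an induction of its own.

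\paragraph{Our Contribution.}
We prove the same theorem, under the same assumptions, without this algorithm. The proof has two ingredients.

First, it is enough to count the social impact of one agent. We choose the agent whose impact for the set of all goods is largest, and secure a $1/(4n)$ fraction of that amount.

Second, if no single good provides this fraction, ordinary envy-cycle elimination does. That algorithm is fair whichever good it adds to an unenvied bundle, so we are free to choose the good. We sort the goods by the chosen agent's ratio of value to impact. A bundle receives low-ratio goods until it reaches the target impact, and high-ratio goods afterwards. If the chosen agent ends below the target, she holds only low-ratio goods. Her own fairness guarantee then limits the impact of every other bundle, and the bundles cannot account for all the goods.

The proof therefore uses no optimal allocation, blocks, dummy goods, topological orders, or leftover phase, and it has no fairness invariant beyond the textbook ones. Our explicit factor is $4n^2$, whereas the analysis in~\cite{FGV} gives $2n^2$.

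\paragraph{Related Work.}
Bu et al.~\cite{Bu} studied the same objective under the name of allocator's efficiency. For $m$ goods, they obtained an $m$-approximation by assigning one good optimally and running round-robin on the others. This procedure handles the easy case in~\cite{FGV}. We keep both the procedure and the idea of treating that case apart; what is new is the argument for the remaining case.

The block algorithm of~\cite{FGV} follows an algorithm of~\cite{Bu}. As Barman et al.~\cite{Market} point out, the latter is an instance of the algorithm of Biswas and Barman~\cite{BB} for cardinality constraints. Citing those results would shorten the original proof, but would leave the block algorithm inside the citation. We use none of them. Later work on social impact by Deligkas et al.~\cite{Deligkas} concerns the complexity of finding fair allocations that are exactly optimal.

Sorting goods by the ratio of two additive functions is the idea behind the adjusted winner procedure~\cite{BT}, and Bei et al.~\cite{Bei} used it to bound the price of $\EF1$ for two agents. The freedom to choose the next good in envy-cycle elimination has also been exploited before, for instance to strengthen fairness under identical rankings~\cite{PR} and to improve the agents' own welfare~\cite{CS}.

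\section{Preliminaries}
Let $\agents=\set{1,\dots,n}$ be the set of \emph{agents} and let $\goods$ be a set of $m\geq 1$ \emph{goods}. Agent $i$ has an additive \emph{valuation} $v_i:2^\goods\to\mathbb{R}_{\geq0}$, and we abbreviate $v_i(\set{g})$ to $v_i(g)$. An \emph{allocation} $\allocation=(A_1,\dots,A_n)$ is a partition of all the goods into $n$ possibly empty bundles. It is $\EF1$ if, whenever $i,j\in\agents$ and $A_j\neq\emptyset$, some $g\in A_j$ satisfies $v_i(A_i)\geq v_i(A_j\setminus\set{g})$.

We need two classical algorithms, both of which are also used in~\cite{FGV}. We include their short proofs.

\paragraph{Envy-Cycle Elimination.}
The algorithm of Lipton et al.~\cite{Lipton} only compares bundles. We may thus let each agent $i$ use any complete and transitive preference $\succeq_i$ that is \emph{monotone}, meaning that $X\succeq_i Y$ whenever $X\supseteq Y$. Agent $i$ \emph{envies} $j$ if $A_j\succ_i A_i$.

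Start with empty bundles, and repeat the following until no good is left. As long as every agent is envied, there is a cycle of agents each envying the next; give each of them the bundle of the next. Once some agent is unenvied, add an arbitrary unallocated good to her bundle. Note that a bundle may change hands, but never loses a good.

\begin{fact}[\cite{Lipton}]\label{fact:ECE}
However the goods are chosen, envy-cycle elimination stops after polynomially many steps. In its output, whenever $i,j\in\agents$ and $A_j\neq\emptyset$, some $g\in A_j$ satisfies $A_i\succeq_i A_j\setminus\set{g}$.
\end{fact}
\begin{proof}
An exchange along a cycle reduces the number of bundles envied by each agent on the cycle, and leaves this number unchanged for the other agents. Hence fewer than $n^2$ exchanges precede each insertion. Now let $g$ be the last good added to the final bundle $A_j$. Just before that insertion, nobody preferred $A_j\setminus\set{g}$ to her own bundle, and no agent ever becomes worse off.
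\end{proof}

\paragraph{Round-Robin.}
In the \emph{round-robin} algorithm the agents take turns in a fixed order, repeated until the goods run out. On her turn, an agent takes a remaining good that she values most.

\begin{fact}[See~\cite{Caragiannis}]\label{fact:RR}
For additive valuations, round-robin returns an $\EF1$ allocation in which nobody envies the last agent in the order.
\end{fact}
\begin{proof}
Fix $i\neq j$ and pair each pick of $j$ with the latest earlier pick of $i$, which $i$ values at least as much. No pick of $i$ is used twice. Only the first pick of $j$ can be unpaired, and only if $j$ precedes $i$ in the order.
\end{proof}

\paragraph{Social Impact.}
Each agent $i$ also has an additive \emph{social impact} function $s_i:2^\goods\to\mathbb{R}_{\geq0}$. The problem \maxUt\ asks to maximize $\SW(\allocation)=\sum_{i\in\agents}s_i(A_i)$. We write $\opt$ for the maximum over all allocations, fair or not.

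\section{Approximating \maxUt\ subject to $\EF1$}
This section proves the $O(n^2)$ bound of~\cite{FGV} in the following form.

\begin{theorem}\label{thm:main}
For non-negative additive valuations and social impact functions, an $\EF1$ allocation $\allocation$ with $\SW(\allocation)\geq \opt/(4n^2)$ can be computed in polynomial time.
\end{theorem}

Rename the agents so that agent $1$ maximizes $s_i(\goods)$, and put
\[
v=v_1,\qquad s=s_1,\qquad \tau=\frac{s(\goods)}{4n}.
\]
Then $\opt\leq\sum_{i\in\agents}s_i(\goods)\leq n\cdot s(\goods)=4n^2\tau$. As $\SW(\allocation)\geq s(A_1)$, it suffices to compute an $\EF1$ allocation with $s(A_1)\geq\tau$. From now on, the impact of every bundle is measured by $s$, regardless of who holds it.

\paragraph{Case 1: some good $g^*$ has $s(g^*)\geq\tau$.}
As in~\cite{Bu,FGV}, run round-robin on $\goods\setminus\set{g^*}$ with agent $1$ last, and then give her $g^*$. By Fact~\ref{fact:RR}, removing $g^*$ eliminates any envy towards agent $1$, and all other $\EF1$ conditions continue to hold. Moreover, $s(A_1)\geq s(g^*)\geq\tau$.

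\paragraph{Case 2: every good $g$ has $s(g)<\tau$.}
Arrange the goods from left to right by non-decreasing ratio $v(g)/s(g)$, placing those with $s(g)=0$ at the right end. Then
\begin{equation}\label{eq:ratio}
v(x)\,s(y)\leq s(x)\,v(y)\qquad\text{whenever $x$ is to the left of $y$.}
\end{equation}
Each agent compares bundles by her valuation, except that agent $1$ breaks ties in favor of higher impact. That is, $X\succeq_1 Y$ if $v(X)>v(Y)$, or if $v(X)=v(Y)$ and $s(X)\geq s(Y)$. These preferences are complete, transitive, and monotone. Algorithm~\ref{algo:ends} is envy-cycle elimination for these preferences, with a rule for choosing the next good.

\begin{algorithm}[htb]
\DontPrintSemicolon
\KwIn{The line of goods, the preferences $\set{\succeq_i}_{i\in\agents}$, the function $s$, the target $\tau$}
\KwOut{An allocation $\allocation$}
$\allocation\gets(\emptyset,\dots,\emptyset)$\;
\While{some good is unallocated}{
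  Exchange bundles along envy cycles until some agent $j$ is unenvied\;
  \lIf{$s(A_j)<\tau$}{add the leftmost unallocated good to $A_j$}
  \lElse{add the rightmost unallocated good to $A_j$}
}
\KwRet{$\allocation$}\;
\caption{Envy-cycle elimination from both ends\label{algo:ends}}
\end{algorithm}

\begin{proposition}\label{prop:ends}
In Case~2, Algorithm~\ref{algo:ends} computes in polynomial time an $\EF1$ allocation with $s(A_1)\geq\tau$.
\end{proposition}
\begin{proof}
The running time and $\EF1$ follow from Fact~\ref{fact:ECE}, because $X\succeq_i Y$ implies $v_i(X)\geq v_i(Y)$.

Let $L$ and $R$ be the sets of goods allocated by the \textbf{if} branch and by the \textbf{else} branch, respectively. Every good of $L$ is to the left of every good of $R$. Suppose that $s(A_1)<\tau$. Since bundles never lose goods, the bundle that ends up with agent $1$ was below $\tau$ throughout, so $A_1\subseteq L$. We bound the two parts of an arbitrary non-empty bundle $A_j$.

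\emph{The left part.} A bundle receives a good of $L$ only while its impact is below $\tau$, and each good has impact below $\tau$. Hence $s(A_j\cap L)<2\tau$.

\emph{The right part.} By Fact~\ref{fact:ECE}, some $g\in A_j$ satisfies $A_1\succeq_1 A_j\setminus\set{g}$. Let $Y=(A_j\cap R)\setminus\set{g}$, so that $A_1\succeq_1 Y$ by monotonicity. Summing~\eqref{eq:ratio} over $x\in A_1$ and $y\in Y$ gives
\[
v(A_1)\,s(Y)\leq s(A_1)\,v(Y).
\]
If $s(Y)>s(A_1)$, this inequality yields $v(Y)\geq v(A_1)$, and thus $Y\succ_1 A_1$, which is false. Therefore $s(Y)\leq s(A_1)<\tau$, and $s(A_j\cap R)\leq s(Y)+s(g)<2\tau$.

Each of the $n$ bundles thus has impact below $4\tau$. It follows that $s(\goods)<4n\tau=s(\goods)$, a contradiction.
\end{proof}

In both cases we obtain, in polynomial time, an $\EF1$ allocation with $s(A_1)\geq\tau$. This proves Theorem~\ref{thm:main}.

\section{Discussion}
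The choice of agent $1$ was used only to compare $\tau$ with $\opt$. Thus, for additive valuations, any prescribed agent can be given a $1/(4n)$ fraction of any prescribed non-negative additive function in an $\EF1$ allocation. This is optimal up to the constant: if there are $n$ goods, each of unit impact and of unit value to everyone, $\EF1$ leaves each agent exactly one.

Proposition~\ref{prop:ends} also asks less of the valuations than the block algorithm does. Its proof uses additivity only for $v_1$ and $s_1$, so it remains valid if agents $2,\dots,n$ have arbitrary monotone valuations, accessed by value queries. We do not claim this extension for Theorem~\ref{thm:main}, since Case~1 relies on round-robin.

Finally, the lower bound in~\cite{FGV} on the loss caused by $\EF1$ is $n$. Our argument does not narrow the gap between this and $O(n^2)$. It would be interesting to know whether a rule for choosing goods can collect the impact of many agents at once.

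\end{document}
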